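\documentclass[11pt,leqno]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\title{Linear-Sized Spectral Sparsifiers and Determinant Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Batson, Spielman, and Srivastava proved that for $0<\epsilon<1$, every undirected, weighted graph on $n$ vertices has an $\epsilon$-spectral sparsifier with $O(n/\epsilon^2)$ edges. We give a short, self-contained proof that also recovers their ``twice-Ramanujan'' constant. It has two steps. First, among all reweightings that approximate the graph well enough, we choose one that maximizes a product of two determinants, discounted by a fixed factor for each edge used. Second, we note that changing the weight of a single edge cannot improve this choice, and we add up the resulting inequalities to bound the number of edges. The only computation behind these inequalities concerns a quadratic polynomial in one variable.
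\end{abstract}

\section{Introduction}

The cost of storing a graph, or of computing with it, usually grows with its number of edges. Sparsification lowers this cost by keeping a few of the edges and adjusting their weights so that the quantities of interest hardly change. An early example is due to Bencz\'ur and Karger \cite{BK}, who preserved the values of all cuts with a nearly linear number of edges and obtained faster cut algorithms as a result.

\subsection{Spectral Sparsification.}

Spielman and Teng \cite{ST} asked for more: the sparse graph should preserve the whole Laplacian quadratic form, whose values on $0/1$ vectors are the cuts. Throughout, graphs are finite and simple, and edge weights are positive.

\begin{definition}[The Laplacian]
Let $G=(V,E,w)$ be an undirected, weighted graph. For an edge $e=\{u,v\}$, put $b_e=\sqrt{w_e}\,(\chi_u-\chi_v)$, where $\chi_u\in\mathbb{R}^V$ is the indicator vector of $u$. The \emph{Laplacian} of $G$ is $L_G=\sum_{e\in E}b_eb_e^T$.
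\end{definition}

\begin{definition}[Spectral approximation]
Write $A\preceq B$ when $B-A$ is positive semidefinite. A weighted graph $H$ on $V$ is an \emph{$\epsilon$-spectral approximation} of $G$ if
\[
(1-\epsilon)L_G\preceq L_H\preceq(1+\epsilon)L_G.
\]
\end{definition}

Spielman and Srivastava \cite{SS} found such approximations with $O(n\log n/\epsilon^2)$ edges by sampling. Batson, Spielman, and Srivastava (BSS) then removed the logarithm.

\begin{theorem}[\cite{BSS}; the main theorem of \cite{PZ}]\label{th:main}
Let $0<\epsilon<1$ and let $G$ be an undirected, weighted graph on $n$ vertices. Some reweighted subgraph of $G$ with $O(n/\epsilon^2)$ edges is an $\epsilon$-spectral approximation of $G$.
\end{theorem}

\subsection{Barriers, Halving, and the Kadison--Singer Problem.}

The proofs of Theorem \ref{th:main} that we know of fall into two families. Those in the first family build the sparsifier up from the empty graph. BSS add one edge at a time while trapping the spectrum between two moving barriers. They need one lemma for shifting the upper barrier, a more delicate one for shifting the lower barrier, an averaging lemma to find an edge that suits both, and an induction with compatible step sizes. See \cite{Spi} for a streamlined account and \cite{ALO} for a version based on regret minimization.

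Proofs in the second family start from $G$, repeatedly discard a constant fraction of the edges, and sum the errors of the rounds. Paschalidis and Zhuang \cite{PZ}, developing a suggestion of Srivastava \cite{Sri}, carry out each round using the solution of the Kadison--Singer problem by Marcus, Spielman, and Srivastava \cite{MSS}, which now also has an elementary proof \cite{Ban}. A round can instead be carried out with a partial coloring. Such colorings have been obtained from convex geometry \cite{RR20,RR26}, from a deterministic walk \cite{LWZ}, from a short argument that accepts or skips random signs \cite[Section 3.2]{Vau}, and from a variational principle \cite{Fri}.

\subsection{Our Contribution.}

We describe a sparsifier by a single formula. Fix $0<\delta<1$. Among the reweighted subgraphs $H$ with $(1-\delta)^2L_G\preceq L_H\preceq(1+\delta)^2L_G$, take one that maximizes
\[
(1-\delta^2)^{|E(H)|}\cdot\det\!\big(L_H-(1-\delta)^2L_G\big)\cdot\det\!\big((1+\delta)^2L_G-L_H\big),
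\]
where the determinants are taken on the image of $L_G$. This graph approximates $G$ by definition, and we show that it has at most $(n-1)/\delta^2$ edges. This gives Theorem \ref{th:main} with $4(n-1)/\epsilon^2$ edges, as well as the twice-Ramanujan bound of BSS.

The proof is short because the product of the two determinants is a quadratic polynomial in the weight of any one edge. We can therefore compute exactly what happens when an edge is reweighted, deleted, or inserted. The barriers never move, so no shift lemmas are needed. There are no rounds, so there is no induction and no error to accumulate. We use only basic linear algebra and the existence of a maximum on a compact set.

Section \ref{sec:identity} gives the argument for vectors whose outer products sum to the identity, and Section \ref{sec:graphs} passes to graphs by the usual change of basis. This completes the proof. Section \ref{sec:local} is a supplement: it shows that local search finds a sparsifier in polynomial time if we allow the bound on the number of edges to grow by a factor of four.

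\subsection{Related Work.}

The closest work we know of is Friedland's \cite[Section 3]{Fri}. He also optimizes a two-sided log-determinant barrier together with a penalty, and he uses optimality to bound the traces of the two resolvents. His penalty is quadratic, and his optimizer is one partial coloring. It is analyzed through the singular values of a curvature operator and then used in a halving iteration. His method also preserves linear constraints, which we do not consider. Our new ingredient is to penalize the number of edges itself, so that changes to one coordinate suffice and the optimizer is already the final sparsifier.

From BSS we take the reduction to the identity, the use of an upper and a lower barrier, and the step of summing an inequality over all the vectors. The traces $\tr P$ and $\tr Q$ below are their potential functions. Determinants also appear in the volume argument of Reis and Rothvoss \cite[Section 7]{RR26}. Finally, maximizing a determinant and testing the optimum against one vector at a time is a classical technique in optimal design \cite{KW}; see \cite{MSTX} for its use in local search.

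\section{Linear-sized sparsifiers for decompositions of the identity}\label{sec:identity}

This section proves the following form of the BSS theorem. We write $\supp x=\{i:x_i\neq0\}$.

\begin{theorem}\label{th:identity}
Let $0<\delta<1$, and let $v_1,\dots,v_m\in\mathbb{R}^r$ be nonzero vectors with $\sum_i v_iv_i^T=I$. There is an $x\in\mathbb{R}^m_{\ge0}$ with $|\supp x|\le r/\delta^2$ and
\[
(1-\delta)^2I\preceq\sum_i x_iv_iv_i^T\preceq(1+\delta)^2I.
\]
\end{theorem}

Put $\alpha=(1-\delta)^2$, $\beta=(1+\delta)^2$, and $M(x)=\sum_i x_iv_iv_i^T$. On the set
\[
K=\{x\in\mathbb{R}^m_{\ge0}:\alpha I\preceq M(x)\preceq\beta I\}
\]
of acceptable weights, define
\[
\Phi(x)=(1-\delta^2)^{|\supp x|}\,\det\big(M(x)-\alpha I\big)\,\det\big(\beta I-M(x)\big).
\]
The set $K$ is compact, since it is closed and $x_i\|v_i\|^2\le\beta$ on it. The determinants are continuous and nonnegative on $K$, and a small enough perturbation of a point cannot shrink its support. Hence $\Phi$ is upper semicontinuous and attains its maximum. The maximum is positive, because the all-ones vector has $M=I$ and $\alpha<1<\beta$.

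At any $x\in K$ with $\Phi(x)>0$, we can define the positive definite matrices and positive numbers
\[
P=(M(x)-\alpha I)^{-1},\qquad Q=(\beta I-M(x))^{-1},\qquad p_i=v_i^TPv_i,\qquad q_i=v_i^TQv_i.
\]
The two numbers $p_i$ and $q_i$ determine the effect of changing the $i$th weight.

\begin{lemma}\label{lem:move}
Let $x\in K$ have $\Phi(x)>0$, and put
\[
f_i(t)=(1+tp_i)(1-tq_i).
\]
If $t\ge-x_i$ and $f_i(t)>0$, then adding $t$ to $x_i$ gives a point of $K$ and multiplies the product of the two determinants by $f_i(t)$.
\end{lemma}

\begin{proof}
For positive definite $N$ and $u=N^{-1/2}v$, we have $N\pm tvv^T=N^{1/2}(I\pm tuu^T)N^{1/2}$. The middle matrix has eigenvalues $1\pm t\,v^TN^{-1}v,1,\dots,1$. So the update multiplies the determinant by $1\pm t\,v^TN^{-1}v$, and it preserves positive definiteness when this number is positive. For $N=M(x)-\alpha I$ and $N=\beta I-M(x)$, the numbers in question are the two factors of $f_i(t)$. Both are positive, since one of them is at least $1$ and their product is positive.
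\end{proof}

We now compare a maximizer with the points obtained by reweighting, deleting, and inserting one vector.

\begin{lemma}\label{lem:opt}
If $x$ maximizes $\Phi$ on $K$, then
\begin{align}
p_i&=q_i &&\text{for } i\in\supp x,\label{eq:reweight}\\
x_ip_i&\ge\delta &&\text{for } i\in\supp x,\label{eq:delete}\\
(1-\delta)p_i&\le(1+\delta)q_i &&\text{for all } i.\label{eq:insert}
\end{align}
\end{lemma}

\begin{proof}
We apply Lemma \ref{lem:move} three times.

\emph{Reweighting.} If $x_i>0$, a small change $t$ of either sign leaves the support as it is. Thus $f_i$ has a local maximum at $0$, and $0=f_i'(0)=p_i-q_i$.

\emph{Deleting.} If $x_i>0$, then $f_i(-x_i)=1-x_i^2p_i^2$ by \eqref{eq:reweight}. If we had $x_ip_i<\delta$, setting $x_i$ to zero would multiply $\Phi$ by $(1-x_i^2p_i^2)/(1-\delta^2)>1$.

\emph{Inserting.} We may assume $p_i>q_i$, since otherwise \eqref{eq:insert} is clear. Put
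\begin{equation}\label{eq:vertex}
t_i=\frac{p_i-q_i}{2p_iq_i},\qquad \rho_i=\frac{p_i-q_i}{p_i+q_i},\qquad\text{so that}\qquad f_i(t_i)=\frac{(p_i+q_i)^2}{4p_iq_i}=\frac1{1-\rho_i^2}.
\end{equation}
Adding $t_i>0$ to $x_i$ enlarges the support by at most one, so it multiplies $\Phi$ by at least $(1-\delta^2)/(1-\rho_i^2)$. Hence $\rho_i\le\delta$, which is \eqref{eq:insert}.
\end{proof}

It remains to sum these relations over $i$.

\begin{proof}[Proof of Theorem \ref{th:identity}]
Let $x$ maximize $\Phi$. As $x\in K$, we only have to bound its support. Taking traces in $PM(x)=I+\alpha P$ and $QM(x)=\beta Q-I$ gives
\begin{equation}\label{eq:traces}
\alpha\tr P=\sum_i x_ip_i-r,\qquad \beta\tr Q=\sum_i x_iq_i+r.
\end{equation}
By \eqref{eq:reweight}, the two sums have a common value $T$. Since $\sum_i v_iv_i^T=I$, we also have $\sum_i p_i=\tr P$ and $\sum_i q_i=\tr Q$. Summing \eqref{eq:insert} therefore yields
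\[
\frac{T-r}{1-\delta}=(1-\delta)\tr P\le(1+\delta)\tr Q=\frac{T+r}{1+\delta},
\]
which rearranges to $T\le r/\delta$. On the other hand, $T\ge\delta\,|\supp x|$ by \eqref{eq:delete}. Thus $|\supp x|\le r/\delta^2$.
\end{proof}

\begin{remark}
One can think of $x_ip_i$ as a leverage score, measured against the slack $M(x)-\alpha I$ instead of against $M(x)$. The discount $1-\delta^2$ is steep enough that each surviving vector must have score at least $\delta$. It is also mild enough that some insertion would pay off if the scores summed to more than $r/\delta$.
\end{remark}

\section{Extension to general graphs}\label{sec:graphs}

A change of basis, as in \cite{BSS}, now gives the main theorem with explicit constants.

\begin{theorem}[Quantitative form of Theorem \ref{th:main}]\label{th:graphs}
Let $G$ be an undirected, weighted graph on $n$ vertices. For every $0<\delta<1$, it has a reweighted subgraph $H$ with at most $(n-1)/\delta^2$ edges such that
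\begin{equation}\label{eq:sandwich}
(1-\delta)^2L_G\preceq L_H\preceq(1+\delta)^2L_G.
\end{equation}
For every $0<\epsilon<1$, it has a reweighted subgraph with at most $4(n-1)/\epsilon^2$ edges that is an $\epsilon$-spectral approximation of $G$.
\end{theorem}

\begin{proof}
We may assume that $G$ has an edge. The image $W$ of $L_G$ is the span of the vectors $b_e$. They are all orthogonal to the all-ones vector, so $r=\dim W\le n-1$. The Laplacian of every reweighted subgraph vanishes on $W^\perp$, so we may work on $W$, where $L_G$ is positive definite.

The nonzero vectors $v_e=L_G^{-1/2}b_e$ satisfy $\sum_e v_ev_e^T=I$. Take $x$ from Theorem \ref{th:identity}, and let $H$ consist of the edges $e\in\supp x$ with weights $x_ew_e$. Then $L_H=L_G^{1/2}M(x)L_G^{1/2}$, which gives \eqref{eq:sandwich}.

For the second claim, take $\delta=\epsilon/2$ and divide the weights of $H$ by $1+\delta^2$. The two factors in \eqref{eq:sandwich} become $1\pm\epsilon/(1+\delta^2)$, and these lie in $[1-\epsilon,1+\epsilon]$.
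\end{proof}

\begin{remark}
For $d>1$, the choice $\delta=1/\sqrt d$ gives at most $d(n-1)$ edges, and the ratio of the two factors in \eqref{eq:sandwich} is $(d+1+2\sqrt d)/(d+1-2\sqrt d)$. This is the twice-Ramanujan bound of \cite[Theorem 1.1]{BSS}.
\end{remark}

\section{Finding a sparsifier by local search}\label{sec:local}

Theorem \ref{th:main} is now proved. We do not know how to maximize $\Phi$ efficiently, but the proof only compared points that differ in one coordinate, and an approximate local maximum is nearly as good.

\begin{theorem}\label{th:alg}
Given $0<\epsilon<1$ and an undirected, weighted graph $G$ with $n$ vertices and $m\ge1$ edges, one can deterministically find, in $O(mn^2)$ exact arithmetic operations, a reweighted subgraph with at most $16(n-1)/\epsilon^2$ edges that is an $\epsilon$-spectral approximation of $G$.
\end{theorem}

We use the vectors $v_e$ of Section \ref{sec:graphs}, indexed by $i=1,\dots,m$, and the notation of Section \ref{sec:identity}. Define $t_i$ and $\rho_i$ by \eqref{eq:vertex} for every $i$, and note that $t_i$ maximizes the concave quadratic $f_i$.

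\begin{algorithm}\label{alg}
Set $\delta=\epsilon/2$ and $\eta=\delta/4$.
\begin{enumerate}
\item Start from $x=(1,\dots,1)$.
\item Look for an index $i$ and a $t\in\{-x_i,t_i\}$, with $t\ge-x_i$ and $f_i(t)>0$, such that adding $t$ to $x_i$ multiplies $\Phi$ by more than $1/(1-\eta^2)$. Make this move, and repeat until there is none.
\item Return the graph with weights $x_ew_e/(1+\delta^2)$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:stop}
When Algorithm \ref{alg} stops, $|\supp x|\le4r/\delta^2$.
\end{lemma}

\begin{proof}
Put $\gamma=\delta+\eta$. If $\rho_i>0$, then the move $t_i$ was rejected, so $1-\rho_i^2\ge(1-\delta^2)(1-\eta^2)$. Hence $\rho_i\le\gamma$ for all $i$, and summing as before gives
\begin{equation}\label{eq:approx}
(1-\gamma)\tr P\le(1+\gamma)\tr Q.
\end{equation}

Now let $x_i>0$. Since deletion was rejected,
\[
f_i(-x_i)\le\frac{1-\delta^2}{1-\eta^2}\le1+\eta^2-\delta^2<f_i(0).
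\]
By concavity $t_i>-x_i$. So the move $t_i$ is available and preserves the support, and its rejection shows that $|\rho_i|\le\eta$. Put $y_i=x_i(p_i+q_i)/2$, so that $x_ip_i=(1+\rho_i)y_i$ and $x_iq_i=(1-\rho_i)y_i$. Then
\[
f_i(-x_i)=1-2\rho_iy_i-(1-\rho_i^2)y_i^2\ge1+\eta^2-(y_i+\eta)^2.
\]
The last two displays give $y_i\ge\delta-\eta=3\delta/4$.

Let $Y=\sum_{i\in\supp x}y_i$. The identities \eqref{eq:traces} hold wherever $\Phi>0$, so \eqref{eq:approx} implies
\[
(1-\gamma)\beta\big((1-\eta)Y-r\big)\le(1+\gamma)\alpha\big((1+\eta)Y+r\big).
\]
Substituting the values of $\alpha,\beta,\gamma,\eta$ turns this into $\delta(1-7\delta^2/4)Y\le(2-3\delta^2)r$. As $\delta<1/2$, we get $Y\le3r/\delta$, and so $|\supp x|\le 4Y/(3\delta)\le4r/\delta^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:alg}]
By Lemma \ref{lem:move}, $x$ stays in $K$, so the output is an $\epsilon$-spectral approximation as in Section \ref{sec:graphs}. Lemma \ref{lem:stop} bounds its size.

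Since $(\lambda-\alpha)(\beta-\lambda)\le4\delta^2$ for every real $\lambda$, we have $\Phi\le(4\delta^2)^r$ on $K$. At the start, using $r\le m$ and $\delta<1/2$,
\[
\Phi=(1-\delta^2)^m(1-\delta^2/4)^r(4\delta^2)^r\ge e^{-4\delta^2m}(4\delta^2)^r.
\]
Each move multiplies $\Phi$ by more than $e^{\eta^2}=e^{\delta^2/16}$, so there are at most $64m$ moves.

To implement them, discard isolated vertices, so that $n\le2m$. If $H$ is the graph with weights $x_ew_e$, then $p_e=b_e^T(L_H-\alpha L_G)^+b_e$ and $q_e=b_e^T(\beta L_G-L_H)^+b_e$. The two pseudoinverses take $O(n^3)$ operations to compute at the start, and $O(n^2)$ operations to update after a move by the Sherman--Morrison formula on $W$. Each $p_e$ or $q_e$ is read off from four matrix entries, so testing all moves takes $O(m)\le O(n^2)$ operations. The total is $O(mn^2)$.
\end{proof}

\section{Conclusions \& Further Directions}

Linear-sized spectral sparsifiers, with the constant of BSS, follow from three one-coordinate optimality conditions for a single function. The argument does not control which weights are used. In contrast, when all leverage scores are $O(n/m)$, the Kadison--Singer approach of \cite{Sri,PZ} rescales every retained edge by the same factor. It would be interesting to find an equally direct extremal proof of that stronger conclusion. Another question is whether comparing a maximizer of $\Phi$ with points that differ from it in several coordinates can improve the twice-Ramanujan constant.

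\end{document}
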